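# Self-Consistent Estimates for Interval Censored Data: Consistency and Exact Worst-Case Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The self-consistency equations for interval censored data have solutions other than the maximum likelihood estimate. We determine how inaccurate these can be. For independent inspection processes with no fixed inspection times, we give a necessary and sufficient condition for all solutions to be strongly consistent. Exact rates are found under smoothness and positivity assumptions on a bounded time interval, when the density of the spacing $s$ between inspections behaves like $s^{\beta-1}$ near zero, with $\beta\ge1$. The uniform error of the worst solution is then asymptotic to an explicit multiple of $(\log n/n)^{1/(\beta+2)}$. At a fixed interior time, the rescaled errors of all solutions fill a random interval with independent Weibull endpoints. Under the same assumptions we find the order of the tolerance to which the Kuhn-Tucker conditions must be checked to exclude the worst solutions.

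Keywords: EM algorithm; Kuhn-Tucker conditions; Lower bound; Weibull limit.

## 1 Introduction

A failure time is interval censored when it is known only to lie between two successive inspections. Turnbull (1976) estimates its distribution by solving a self-consistency equation. Gentleman and Geyer (1993) prove that the maximum likelihood estimate (MLE) is strongly consistent for very general inspection processes. They also exhibit solutions of Turnbull's equation that are not the MLE. They point out that setting small masses to zero can lead to such solutions, and recommend the Kuhn-Tucker conditions as a safeguard. We ask how far their consistency theorem extends to these other solutions, and how much accuracy the safeguard buys.

Consistency of self-consistent estimates is known when some failure times are observed exactly. See Chang and Yang (1987) and Gu and Zhang (1993) for doubly censored data, and Yu, Li and Wong (2000) for a mixture of exact and interval censored observations. The last is the closest earlier result. Mykland and Ren (1996) determine which self-consistent estimates are MLEs under double censoring, and Wang and Gardiner (1996) construct a particular consistent class for one inspection per individual.

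Without exact observations, it is well known that self-consistency does not determine the MLE (Groeneboom and Wellner, 1992). Asymptotic theory has concentrated on the MLE itself, as in Geskus and Groeneboom (1999), Schick and Yu (2000) and Song (2004). We know of no earlier necessary and sufficient condition for consistency of all solutions in this setting, and of no rate or limit law for the worst one.

Exact observations turn out to be unnecessary. What matters is the size of the time intervals that contain no observed interval. Section 3 gives the condition for consistency. For smooth models, Section 4 gives lower and upper bounds that agree in their constants, and Section 5 treats the Kuhn-Tucker test.

## 2 The Likelihood

We use the model of Gentleman and Geyer (1993). Individuals are independent and identically distributed. Each has a failure time with distribution $F_0$ on $(0,\infty)$ and an independent sequence of positive inspection times, with finitely many in any bounded set. Any given time has probability zero of being an inspection time.

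We observe the interval $A=(L,R)$ between inspections in which the failure falls. We adjoin the point $0$ to $A$ when $L=0$, and the point $\infty$ when $R=\infty$. Let $P$ be the law of $A$ and $P_n$ the empirical law of $A_1,\dots,A_n$. We write $P[g;H]$ for the integral of $g$ over the event $H$.

Let $E$ be the set of observed endpoints in $(0,\infty)$, and call the components of $[0,\infty]\setminus E$ *cells*. An *estimate* is a probability measure $F$ on $[0,\infty]$ with $F(E)=0$ and $F(A_i)>0$ for all $i$. We write $F(t)$ for $F[0,t]$. The log likelihood $\sum_i\log F(A_i)$ depends only on the masses of the cells.

### 2.1 Self-Consistency and the Kuhn-Tucker Conditions

For an estimate $F$, put

$$d(x)=P_n\left[\frac{1\{x\in A\}}{F(A)}\right].$$

This function is constant on each cell, and $\int d\,dF=1$. A step of Turnbull's algorithm multiplies the mass of each cell by $d$. Thus $F$ is *self-consistent* if $d=1$ almost everywhere with respect to $F$. Let $\mathcal S_n$ be the set of all self-consistent estimates. For $F\in\mathcal S_n$, every $A_i$ contains a cell on which $d=1$.

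The Lagrange multiplier of a cell is $n(1-d)$. The Kuhn-Tucker conditions say that $F$ is an MLE if and only if $d\le1$ everywhere. We measure their violation by

$$\omega(F)=\max_x d(x)-1.$$

### 2.2 Other Self-Consistent Estimates

Suppose that every $A_i$ contains a point of $S\setminus E$, where $S\subset[0,\infty]$. Choose one point of $S$ in each cell that meets $S$, and maximize the likelihood over distributions on these points. The maximum is positive. The Kuhn-Tucker conditions for this smaller problem give $d\le1$ at all the chosen points, with equality wherever there is mass. We have shown the following.

**Lemma 1** *If every $A_i$ contains a point of $S\setminus E$, then some $F\in\mathcal S_n$ is carried by $S$ and has $d\le1$ on $S\setminus E$.*

Call an open interval $J\subset(0,\infty)$ *empty* if it contains none of $A_1,\dots,A_n$. Lemma 1 applies to the complement of an empty interval, and the resulting distribution function is constant on $J$. Hence, with $\|\cdot\|$ the supremum norm,

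$$\sup_{F\in\mathcal S_n}\|F-F_0\|\ \ge\ \tfrac12\sup\{F_0(J):J\text{ empty}\}.\tag{1}$$

## 3 Consistency

Give the distributions on the compact space $[0,\infty]$ any metric for weak convergence. The best one can hope for is convergence to the class

$$\mathcal C=\{F:F(A)=F_0(A)\text{ for $P$-almost every }A\}$$

of distributions that the data cannot distinguish from $F_0$. Call a closed set $S\subset[0,\infty]$ a *transversal* if $P(A\cap S\ne\emptyset)=1$. The next theorem is proved in Appendix A.

**Theorem 1** *Assume the model of Section 2.*

*(a) If every transversal carries a member of $\mathcal C$, then $\sup_{F\in\mathcal S_n}\operatorname{dist}(F,\mathcal C)\to0$ almost surely.*

*(b) Otherwise there is an $\epsilon>0$ such that, almost surely, this supremum is at least $\epsilon$ for every $n$.*

A closed set is a transversal exactly when $P(A\subset J)=0$ for each component $J$ of its complement. This gives a simpler condition in the identifiable case.

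**Corollary 1** *Suppose $\mathcal C=\{F_0\}$. Then all self-consistent estimates are strongly consistent if and only if $P(A\subset J)>0$ for every open interval $J$ with $F_0(J)>0$.*

## 4 Rates of Convergence

For exact rates we need three assumptions.

*Assumption 1:* $F_0$ is carried by a bounded interval $[0,\tau]$, on which it has a positive Lipschitz density $f$. All inspections lie in $(0,\tau)$.

*Assumption 2:* The first and last inspection times have Lipschitz subdensities $g_0$ and $g_1$ on $[0,\tau]$. They satisfy $g_0(0)>0$, $g_1(\tau)>0$, and $g_0+g_1>0$ everywhere.

*Assumption 3:* The mean measure of the pairs $(u,v)$ of successive inspection times has density $(v-u)^{\beta-1}k(u,v)$. Here $\beta\ge1$, the function $k$ is Lipschitz on $0\le u\le v\le\tau$, and $k(t,t)>0$ for all $t$.

Poisson inspections have $\beta=1$, as do two or more independent uniform inspections. Define

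$$\delta_n=n^{-1/(\beta+2)},\qquad \Delta_n=\left(\frac{\log n}{n}\right)^{1/(\beta+2)},\qquad \sigma(t)=\left\{\frac{(\beta+1)(\beta+2)f(t)^{\beta+1}}{k(t,t)}\right\}^{1/(\beta+2)}.$$

**Theorem 2** *Let Assumptions 1–3 hold and let $0<t_0<\tau$.*

*(a) Almost surely,*

$$\lim_{n\to\infty}\ \Delta_n^{-1}\sup_{F\in\mathcal S_n}\|F-F_0\|=\frac{\max_t\sigma(t)}{2(\beta+2)^{1/(\beta+2)}}.\tag{2}$$

*(b) In distribution, with respect to Hausdorff distance,*

$$\left\{\frac{F(t_0)-F_0(t_0)}{\delta_n}:F\in\mathcal S_n\right\}\ \longrightarrow\ \frac{\sigma(t_0)}2\,[-W_-,\,W_+],$$

*where $W_-$ and $W_+$ are independent and $\Pr(W_\pm>x)=\exp(-x^{\beta+2})$ for $x\ge0$.*

*(c) The MLE satisfies $\|\hat F_n-F_0\|=o(\Delta_n)$ almost surely and $\hat F_n(t_0)-F_0(t_0)=o_p(\delta_n)$. So (a) and (b) also hold with errors measured from $\hat F_n$.*

The proof is in Appendix B. It shows that (1) is asymptotically an equality, so no choice of support does worse than skipping one empty interval. The difficulty is that a self-consistent estimate can skip many empty intervals at once, and the likelihood couples the resulting errors. One must show that they do not accumulate.

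Estimates are often confined to the cells of Peto (1973) and Turnbull (1976), which run from a left endpoint to a right endpoint. We also show that this restriction leaves the limit (2) unchanged.

Part (c) is included for comparison and is not meant to be sharp. For two inspections and $\beta=1$, Groeneboom and Wellner (1992) conjectured the pointwise rate $(n\log n)^{-1/3}$ for the MLE; see Groeneboom (2025). We make no use of that conjecture.

## 5 Computation

Turnbull's algorithm preserves zeros, so a run started with a wrong set of zeros can end at an estimate of the kind in Lemma 1. The Kuhn-Tucker test detects this, but in practice it is applied with a tolerance. Suppose that $F\in\mathcal S_n$ is accepted when $\omega(F)\le\zeta_n$, that is, when no Lagrange multiplier is below $-n\zeta_n$. Put

$$\theta_n=\begin{cases}\Delta_n^2\log n=n^{-2/3}(\log n)^{5/3},&\beta=1,\\ \Delta_n^2,&\beta>1.\end{cases}$$

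**Theorem 3** *Let Assumptions 1–3 hold and let $\zeta_n\ge0$ be nonrandom. Almost surely,*

$$\Delta_n^{-1}\sup\{\|F-F_0\|:F\in\mathcal S_n,\ \omega(F)\le\zeta_n\}$$

*tends to zero if $\zeta_n/\theta_n\to0$, and tends to the right side of (2) if $\zeta_n/\theta_n\to\infty$.*

This is also proved in Appendix B. With Poisson inspections, for instance, a test with tolerance $n^{-1/2}$ has the same asymptotic worst case as no test. The theorem concerns exact fixed points of the algorithm, not iterates that have yet to converge.

## 6 Example

Let $F_0$ be uniform on $[0,1]$. Let the inspections be the points in $(0,1)$ of a stationary renewal process whose spacings are gamma with integer shape $\beta$ and mean $1/\nu$. Then $g_0(t)=g_1(1-t)$ is $\nu$ times the probability that a spacing exceeds $t$, and

$$k(u,v)=\frac{\nu(\beta\nu)^\beta}{(\beta-1)!}\,e^{-\beta\nu(v-u)}.$$

For $N\ge2$ independent uniform inspections we have $\beta=1$ and $k(u,v)=N(N-1)(1-v+u)^{N-2}$. Assumptions 1–3 hold in both cases, and Theorem 2 gives Table 1.

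Table 1: Asymptotic Uniform Error of the Worst Self-Consistent Estimate

| Inspections | $\sigma$ | Worst error |
|---|---|---|
| Two uniform times | $3^{1/3}$ | $\{\log n/(8n)\}^{1/3}$ |
| Poisson | $(6/\nu^2)^{1/3}$ | $\{\log n/(4\nu^2n)\}^{1/3}$ |
| Gamma, shape 2 | $(3/\nu^3)^{1/4}$ | $\{3\log n/(64\nu^3n)\}^{1/4}$ |
| Gamma, shape 3 | $\{40/(27\nu^4)\}^{1/5}$ | $\{\log n/(108\nu^4n)\}^{1/5}$ |

The last three schedules have the same expected number of inspections, and the more regular ones have slower rates. In the extreme case, successive inspections are always at least $s$ apart, with $0<s<1$. Every interval shorter than $s$ is then empty, and (1) gives a worst error of at least $s/2$ at every sample size.

## A Proof of Consistency

For a fixed distribution $F$, almost surely no inspection time is an atom of $F$. Hence $F_j\to F$ implies $F_j(A)\to F(A)$ almost surely, and $\mathcal C$ is closed.

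*Part (b).* Let $S$ be a transversal that carries no member of $\mathcal C$. By compactness, there are an open set $U\supset S$ and an $\epsilon>0$ such that every distribution on $U$ is at distance at least $\epsilon$ from $\mathcal C$. Almost surely each $A_i\cap U$ is nonempty and open, so it is infinite. Apply Lemma 1 to $U$.

*Part (a).* We adapt the method of Jewell (1982), also used by Groeneboom and Wellner (1992). That method relies on $d\le1$ everywhere. We shall obtain this inequality in the limit on a transversal.

Fix a sample path with the following two properties, each of which has probability one.

1. The empirical law of $(L,R,1\{L=0\},1\{R=\infty\})$ converges weakly to the true law.
2. Every closed interval $I$ with rational or infinite endpoints and $P(A\subset I)>0$ contains some $A_i$.

Suppose $F_n\in\mathcal S_n$ and $F_n\to F$ along a subsequence. It suffices to show $F\in\mathcal C$. Let $S_n$ be the union of the cells on which the function $d$ belonging to $F_n$ equals one. Along a further subsequence, $S_n$ converges in Hausdorff distance to a closed set $S$.

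We claim that $S$ is a transversal. If not, $P(A\subset J)>0$ for some component $J$ of its complement. The endpoints of $J$ are almost surely not inspection times, so $P(A\subset I)>0$ for some closed interval $I\subset J$ with rational or infinite endpoints. Then $I$ contains some $A_i$, and so meets $S_n$ for all $n\ge i$. This contradicts $I\cap S=\emptyset$.

Let $x\in S$ and take $x_n\in S_n$ with $x_n\to x$. By Skorokhod's representation there are random intervals $A^{(n)}\sim P_n$ and $A\sim P$ for which the four coordinates in property 1 converge almost surely. If $x\in A$, then $x_n\in A^{(n)}$ eventually. Also $\limsup F_n(A^{(n)})\le F(\bar A)=F(A)$ almost surely. Fatou's lemma gives

$$P[1/F(A);\,x\in A]\le1,\qquad x\in S.$$

Integrate this against a member of $\mathcal C$ carried by $S$. The result is $P[F_0(A)/F(A)]\le1$.

On the other hand, conditioning on the inspection times shows that $P[F(A)/F_0(A)]\le1$. Since $y+1/y>2$ for positive $y\ne1$, we conclude that $F(A)=F_0(A)$ almost surely. ∎

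## B Proof of the Rates

We first show that the error $F-F_0$ nearly averages to zero over intervals somewhat longer than its supremum (Lemma 5). It follows that distant errors have little effect on the self-consistency equation at a given place (Lemma 6). This gives an inequality bounding $F(t)$ in terms of the distance to a point where $d\le1$ (Lemma 7).

### B.1 Preliminaries

The time change $t\mapsto F_0(t)$ preserves Assumptions 1–3. It replaces $k(t,t)$ by $k(t,t)/f(t)^{\beta+1}$, so it preserves the values of $\sigma$. We therefore take $F_0$ uniform on $[0,1]$, write $R=1$ for $R=\infty$, and regard estimates as distributions on $[0,1]$. The assumptions are also preserved by the reflection $t\mapsto1-t$.

Call $A$ *inner* if $0<L<R<1$, and write $|A|=R-L$. On inner intervals, $(L,R)$ has density $(v-u)^\beta k(u,v)$. On $\{L=0,R<1\}$, $R$ has density $ug_0(u)$. On $\{L>0,R=1\}$, $L$ has density $(1-u)g_1(u)$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ or on the estimate. Put $\varepsilon_n=\log n/n$.

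**Lemma 2** *Almost surely, for all large $n$,*

$$|(P_n-P)g|\le C\{(\varepsilon_nPg^2)^{1/2}+\varepsilon_ns^{-i}\}$$

*for all functions $g=|A|^{-i}1\{L\in I_1,R\in I_2,|A|\in I_3\}$. Here the $I_j$ are intervals or points, $i\in\{0,1\}$, and for $i=1$ we require $I_3\subset[s,1]$ with $s\ge1/n$.*

*Proof.* There are polynomially many such functions with interval endpoints in $n^{-4}\mathbb Z$. For these, use Bernstein's inequality and the Borel–Cantelli lemma. The laws of $L$, $R$ and $|A|$ have bounded densities on $(0,1)$. Hence any other $g$ lies between two of these functions whose first and second moments differ by $O(n^{-2})$. ∎

For a fixed nondegenerate closed interval $U\subset[0,1]$, let $G_n(U)$ be the supremum of the lengths of its empty subintervals. Write $G_n=G_n([0,1])$. Uniformly in $x$, as $y\to0$,

$$P\{A\subset(x,x+y)\}\sim\{y/\sigma(x)\}^{\beta+2}.\tag{3}$$

**Lemma 3** *Almost surely, $G_n(U)\sim y_n$, where $y_n=(\beta+2)^{-1/(\beta+2)}\Delta_n\max_U\sigma$.*

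*Proof.* Fix a small $\epsilon>0$. If $G_n(U)>(1+2\epsilon)y_n$, then one of $O(1/y_n)$ fixed intervals of length $(1+\epsilon)y_n$ is empty. By (3), for large $n$ each is empty with probability at most $n^{-(1+\epsilon)/(\beta+2)}$.

Near a maximizer of $\sigma$ in $U$ there are at least $c/y_n$ disjoint intervals of length $(1-\epsilon)y_n$, each empty with probability at least $n^{-(1-\epsilon)/(\beta+2)}$. These events are pairwise negatively correlated, since $1-p-q\le(1-p)(1-q)$. By Chebyshev's inequality, the probability that none occurs is at most the reciprocal of the expected number that occur.

Thus $\Pr(|G_n(U)/y_n-1|>2\epsilon)=O(n^{-c})$. This gives almost sure bounds along $n_j=\lfloor j^{2/c}\rfloor$. They extend to all $n$, because $G_n(U)$ is nonincreasing and $y_{n_{j+1}}/y_{n_j}\to1$. ∎

From now on we work on the event of Lemma 2. For $F\in\mathcal S_n$, put $D(t)=F(t)-t$ on $(0,1)$, and let

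$$M\ge\max(\|D\|,\Delta_n).$$

Then $\varepsilon_n\le M^{\beta+2}\le M^3$, and $|F(I)-|I||\le2M$ for every interval $I$. Assumption 2 gives $\mathcal C=\{F_0\}$. By Corollary 1, (3) and the continuity of $F_0$, almost surely $\|D\|\to0$ uniformly over $\mathcal S_n$. So we need consider only small $M$. Define

$$T=\{\log(1/M)\}^{1/2},\qquad\rho=e^T,\qquad\ell=M\rho^4,\qquad\lambda=M\rho^9.$$

As $M\to0$, $\rho$ grows faster than every power of $T$ and more slowly than every positive power of $1/M$. Put $\Lambda=T^2$ if $\beta=1$, and $\Lambda=1$ if $\beta>1$. In both cases

$$\int_M^1s^{\beta-2}ds\le C\Lambda,\qquad M^{\beta-1}\le\frac{C\Lambda}{T^2},\qquad\int_Hs^{\beta-2}ds\le\frac{C\Lambda}T,\tag{4}$$

the last for every set $H\subset[M,1]$ of measure at most $M\rho^{12}$.

Extend functions $\phi$ on $(0,1)$ by $\phi(0)=\phi(1)=0$, and write $\nabla\phi=\phi(R)-\phi(L)$. Observed intervals satisfy $F(A)=|A|+\nabla D$. If $0\le a<b<1$ are not in $E$ and $J=(a,b)$, then $1\{a\in A\}-1\{b\in A\}=\nabla1_J$. Also $P[1\{x\in A\}/|A|]=1$ for every $x$, by conditioning on the inspections. Therefore

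$$d(a)-d(b)=P_n\left[\frac{\nabla1_J}{F(A)}\right],\qquad P\left[\frac{\nabla1_J}{|A|}\right]=0.\tag{5}$$

For every interval $J$ and every $s$, Lemma 2 gives

$$P_n(\text{inner},\ |A|\le s,\ L\text{ or }R\in J)\le C(|J|s^{\beta+1}+M^{\beta+2}).\tag{6}$$

The contribution of short inner intervals to $d$ is

$$\Phi_s(x)=P_n[1\{x\in A\}/F(A);\ \text{inner},\ |A|\le s].$$

Let $I\subset(0,1)$ be an interval of length $s\ge4M$. Then $F(I)\ge s/2$, while $\int_I\Phi_s\,dF\le Cs^{\beta+2}$ by (6). Hence

$$\text{some }x\in I\setminus E\text{ has }d(x)=1\text{ and }\Phi_s(x)\le Cs^{\beta+1}.\tag{7}$$

### B.2 Long Intervals

Extend $k$ by symmetry, and define

$$K(u,v)=|u-v|^{\beta-2}k(u,v)1\{|u-v|>\ell\},\qquad\kappa(u)=\frac{g_0(u)}u+\frac{g_1(u)}{1-u},$$

$$\mathcal LD(u)=\int_0^1\{D(u)-D(v)\}K(u,v)\,dv.$$

Apart from the truncation at $\ell$, $\kappa+\mathcal L$ is the operator in the integral equations of Geskus and Groeneboom (1999). We have $K(u,v)\le C/|u-v|$. By Assumption 2, $\kappa(u)\min(u,1-u)$ lies between two positive constants.

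**Lemma 4** *Let $\psi=1/F(A)-1/|A|$. For every interval $J\subset(0,1)$,*

$$P_n[\psi\nabla1_J;\ \text{inner},\ |A|>\ell]=-\int_J\mathcal LD+O\{(|J|+M)MT^2/\rho\}.$$

*If $J$ is at distance $e>\ell$ from $\{0,1\}$, then also*

$$P_n[\psi\nabla1_J;\ \text{not inner}]=-\int_J\kappa D+O\{(|J|+M)M/(\rho e)\}.$$

*Proof.* The main terms are exactly what results when $P_n$ is replaced by $P$ and $\psi$ by $\psi_0=-\nabla D/|A|^2$. We bound the cost of this replacement for the term $1_J(R)$. The term $1_J(L)$ is treated in the same way.

Partition $(0,1)$ into blocks of equal length $w\in[M/(2\rho),M/\rho]$. For blocks $I$ and $I'$, consider

$$Q=\{R\in I\cap J,\ L\in I',\ |A|>\ell\}.$$

If $Q$ is nonempty, the distance $s$ between the centres of the blocks is at least $\ell/2$. For observed intervals in $Q$ we have $|\psi-\psi_0|\le CM^2/s^3\le Cw/s^2$. The oscillation of $D$ on $I$ is at most $F(I)+w$. So on $Q$ both $\psi$ and $\psi_0$ are within $C\{F(I)+F(I')+w\}/s^2$ of one constant, whose size is at most $CM/s^2$.

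Now $PQ\le Cw^2s$ and $M^3\le w^2s$. By Lemma 2, $P_nQ\le Cw^2s$ and $|P_nQ-PQ|\le Cw(sM^3)^{1/2}$. Hence

$$|P_n[\psi;Q]-P[\psi_0;Q]|\le\frac{Cw^2\{F(I)+F(I')+w\}}s+\frac{CwM^{5/2}}{s^{3/2}}.$$

Fix $I$ and sum over $I'$. Grouping the values of $s$ dyadically gives $\sum\{F(I')+w\}/s\le CT^2$. The last terms sum to at most $CM^{5/2}\ell^{-1/2}\le Cw^2$. The total is thus at most $CwT^2\{F(I)+w\}$. Over the blocks $I$ that meet $J$ we have $\sum\{F(I)+w\}\le C(|J|+M)$, which proves the first assertion.

For the second, take $Q=\{L=0,R\in I\cap J\}$ and let $s\ge e$ be any value of $|A|$ on $Q$. Now $PQ\le Cws$, and the same reasoning bounds the error by

$$\frac{Cw\{F(I)+w\}}s+\frac{CM(wsM^3)^{1/2}}{s^2}\le\frac{Cw\{F(I)+w\}}e.$$

Sum over $I$. ∎

### B.3 Averages of the Error

**Lemma 5** *For every $u\in(0,1)$, we have $\left|\int_0^1D(v)K(u,v)\,dv\right|\le C\Lambda M/T$.*

*Proof.* For $0\le x\le1-\lambda$, put

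$$\bar D(x)=\frac1\lambda\int_x^{x+\lambda}D,\qquad e(x)=\min(x,1-\lambda-x).$$

We derive an approximate equation for $\bar D$ and apply a maximum principle.

*Step 1: the equation.* Suppose $e=e(x)\ge\lambda\rho$. By (7), choose $a\in(x,x+\ell)$ and $b\in(x+\lambda-\ell,x+\lambda)$ outside $E$, at which $d=1$ and $\Phi_\ell\le C\ell^2$. Use (5) with $J=(a,b)$.

Intervals of length at most $\ell$ that contain $a$ or $b$ are inner. They contribute $O(\ell^2)$ to each integral in (5). Subtracting the remaining parts gives

$$P_n[\psi\nabla1_J;|A|>\ell]+(P_n-P)[\nabla1_J/|A|;|A|>\ell]=O(\ell^2)=O(\lambda M/\rho).$$

By Lemma 2, the second term is $O\{(\lambda M^3T^2/e)^{1/2}+M^3/\ell\}$. Apply Lemma 4 to the first term. On $(x,x+\lambda)$ we have $|\kappa D+\mathcal LD|\le CMT^2/e$, so enlarging $J$ to that interval costs $O(\ell MT^2/e)$. We obtain

$$\left|\frac1\lambda\int_x^{x+\lambda}(\kappa D+\mathcal LD)\right|\le\frac{CMT^2}{\rho e}.\tag{8}$$

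For $0<\xi<\lambda$, write

$$\mathcal LD(x+\xi)=\int_{-\xi}^{1-\xi}\{D(x+\xi)-D(y+\xi)\}K(x+\xi,y+\xi)\,dy.$$

The values of $y$ outside $[0,1-\lambda]$ form a set of measure $\lambda$ at distance at least $e$ from $x$. They contribute $O(M/\rho)$. For the other values,

$$|K(x+\xi,y+\xi)-K(x,y)|\le C\lambda|x-y|^{-1}1\{|x-y|>\ell\},$$

and the right side has integral at most $C\lambda T^2$. Also $|\kappa(x+\xi)-\kappa(x)|\le C\lambda/e^2\le C/(\rho e)$. Average over $\xi$, and use (8) and $\kappa(x)\ge c/e$. This gives

$$\left|\kappa(x)\bar D(x)+\int_0^{1-\lambda}\{\bar D(x)-\bar D(y)\}K(x,y)\,dy\right|\le\frac{C\kappa(x)M}T.\tag{9}$$

*Step 2: the maximum principle.* Let

$$\chi(y)=\min\left[1,\ T^{-1}\log_+\{\lambda\rho^2/e(y)\}\right].$$

Then $\chi=1$ where $e\le\lambda\rho$, and $\chi=0$ where $e\ge\lambda\rho^2$. Since $|x-y|\ge e(x)-e(y)$,

$$\int_0^{1-\lambda}\{\chi(y)-\chi(x)\}_+K(x,y)\,dy\le\frac CT\int_0^{e(x)}\frac{\log\{e(x)/s\}}{e(x)-s}\,ds\le\frac CT.\tag{10}$$

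Suppose that the continuous function $\bar D-M\chi$ has a positive maximum at $x$. As $\bar D\le M$, we have $\chi(x)<1$, so (9) holds at $x$. Moreover $\bar D(x)-\bar D(y)\ge-M\{\chi(y)-\chi(x)\}$ for all $y$. By (9), (10) and $\kappa\ge c$, it follows that $\bar D(x)\le CM/T$. The same argument applies to $-\bar D$. Hence

$$|\bar D(y)|\le CM/T\qquad\text{whenever }e(y)\ge\lambda\rho^2.\tag{11}$$

*Step 3: summation.* Divide $[0,1]$ into consecutive intervals of length $\lambda$ and a final remainder. The pieces within $\lambda\rho^2$ of $0$, $1$ or $u$ have total length $O(M\rho^{11})$. By (4), they contribute $O(\Lambda M/T)$ to the integral in the lemma.

On any other piece, at distance $s$ from $u$, the function $K(u,\cdot)$ is within $Cs^{\beta-2}/\rho$ of a constant that is at most $Cs^{\beta-2}$. By (11), that piece contributes $O(\lambda s^{\beta-2}M/T)$. Sum these bounds using (4). ∎

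### B.4 The Midpoint Inequality

Write $\Phi=\Phi_{4M}$. For $J=(a,b)$ as in (5), subtracting the two identities there gives

$$d(a)-d(b)=\Phi(a)-\Phi(b)+Y(J)+B_0(J)+B_1(J),\tag{12}$$

where

$$\begin{aligned}
Y(J)&=P_n[\nabla1_J/F(A);\ \text{inner},\ |A|>4M]-P[\nabla1_J/|A|;\ \text{inner}],\\
B_0(J)&=P_n[1_J(R)/F(R);\ L=0]-\textstyle\int_Jg_0,\\
B_1(J)&=\textstyle\int_Jg_1-P_n[1_J(L)/\{1-F(L)\};\ R=1].
\end{aligned}$$

The corresponding sampling errors are

$$Z(J)=(P_n-P)[\nabla1_J/|A|;\ \text{inner},\ |A|>4M],$$

$$Z_0(J)=(P_n-P)(L=0,R\in J),\qquad Z_1(J)=(P_n-P)(L\in J,R=1).$$

Let $m$ denote the midpoint of $J$. When $|J|\le10M$, Lemma 2 and (4) give

$$|Z|\le\frac{C\Lambda M^2}T,\qquad|Z_0|\le\frac{CM^2(1+\Lambda m)}T,\qquad|Z_1|\le\frac{CM^2\{1+\Lambda(1-m)\}}T.\tag{13}$$

Indeed, the second moments involved are $O(\Lambda M)$, $O(mM)$ and $O\{(1-m)M\}$, and $\varepsilon_n\le C\Lambda M^3/T^2$.

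Put $\Gamma(u)=\int_0^1K(u,v)\,dv$. Since $k$ is bounded below near the diagonal, $c\Lambda\le\Gamma\le C\Lambda$.

**Lemma 6** *If $|J|\le10M$, then*

$$Y(J)=Z(J)-\Gamma(m)\int_JD+O\left(\frac{\Lambda|J|M}T+\frac{\Lambda M^2}{T^2}\right).$$

*Proof.* We have

$$Y(J)-Z(J)=P_n[\psi\nabla1_J;\ \text{inner},\ |A|>4M]-P[\nabla1_J/|A|;\ \text{inner},\ |A|\le4M].$$

The last term is $O(|J|M^\beta)$, which is within the stated error by (4).

For $|A|>4M$ we have $|\psi|\le4M/|A|^2$. By (6), the intervals with $4M<|A|\le\ell$ contribute at most

$$C\sum_s\frac M{s^2}\left(|J|s^{\beta+1}+M^{\beta+2}\right),$$

where $s$ runs through the values $2^j\cdot4M\le\ell$ with $j\ge0$. This too is within the stated error by (4).

By Lemmas 4 and 5, the intervals with $|A|>\ell$ contribute $-\int_J\Gamma D$, up to the stated error. Finally, $\Gamma$ has Lipschitz constant at most $C/\ell$. Replacing it by $\Gamma(m)$ therefore costs $O(|J|M/\rho^4)$. ∎

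The next lemma concerns an arbitrary sequence of estimates along a fixed sample path. All its quantities may depend on $n$.

**Lemma 7** *Let $F\in\mathcal S_n$, $M\to0$ and $MT^{-3/4}\le r\le M$. Let $0<t<b<1$ satisfy*

$$b-t\ge r,\qquad b\notin E,\qquad d(b)\le1+o(\Lambda r^2).$$

*Suppose that, uniformly over intervals $J\subset(t-2M,t+2M)\cap(0,1)$ with $|J|\ge r$,*

$$Z=o(\Lambda r^2),\qquad Z_0=o\{r^2(1+\Lambda m)\},\qquad Z_1=o[r^2\{1+\Lambda(1-m)\}],\tag{14}$$

$$P_n(\text{inner},\ |A|\le4M,\ L\text{ or }R\in J)=O(|J|M^{\beta+1}).\tag{15}$$

*Then $F(t)\le(t+b)/2+2r$ for all large $n$.*

By reflection, the corresponding hypotheses for a point $a\le t-r$ give $F(t-)\ge(a+t)/2-2r$.

*Proof.* Suppose that $y=F(t)>(t+b)/2+2r$ along a subsequence. Since $y\le t+M$, we have $b<t+2M$. For $y-r<z<y$, put

$$a(z)=\inf\{x\ge0:F(x)\ge z\},\qquad J_z=(a(z),b).$$

Then $t-M<a(z)\le t$. So $r\le|J_z|\le3M$, and $|J_z|$ is nonincreasing in $z$. If $m$ is the midpoint of $J_z$, then

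$$F\ge z>m+r\quad\text{on }J_z.\tag{16}$$

The quantile function carries Lebesgue measure to $F$. Hence $a(z)\notin E$ and $d(a(z))=1$ for almost every $z$. For such $z$ we bound the terms of (12) with $J=J_z$.

By (16), $\int_JD\ge r|J|$. Lemma 6, (14) and $r\ge MT^{-3/4}$ give $Y(J)\le-c\Lambda r|J|$.

Put $z_0=m+r<1$. The Lipschitz property gives $\int_J(u-m)g_i(u)\,du=O(M^3)=o(r^2)$. By (16), (14) and $\Lambda r\to0$,

$$B_0(J)\le\frac{-r\int_Jg_0+o(r^2)}{z_0}+o(\Lambda r^2),\qquad B_1(J)\le\frac{-r\int_Jg_1+o(r^2)}{1-z_0}+o(\Lambda r^2).$$

If $z_0$ is below a suitable constant, then $g_0\ge c$ on $J$ and the first numerator is negative. Otherwise the first denominator is bounded below. In either case $B_0(J)\le o(\Lambda r^2)$. The same reasoning applies to $B_1(J)$.

It now follows from (12) that $\Phi(a(z))-\Phi(b)\ge c\Lambda r|J_z|$. In particular,

$$P_n\left[\frac{1\{a(z)\in A,\ R<b\}}{F(A)};\ \text{inner},\ |A|\le4M\right]\ge c\Lambda r|J_z|.\tag{17}$$

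We show that there are too few short intervals for this to hold. Integrate (17) over the levels $z'\in(z,y)$. For a given $A$, the levels with $a(z')\in A$ have measure at most $F(A)$. Only intervals with $R\in J_z$ contribute. By (15),

$$c\Lambda r\int_z^y|J_{z'}|\,dz'\le C|J_z|M^{\beta+1}.$$

By (4) and $M\le rT^{3/4}$, this implies

$$\int_z^y|J_{z'}|\,dz'\le\gamma|J_z|,\qquad\gamma=CrT^{-1/2}.$$

Monotonicity gives $|J_{z-2\gamma}|\ge2|J_z|$ whenever both levels lie in $(y-r,y)$. So $|J_z|$ doubles at least $cT^{1/2}$ times over that range. But it stays between $r$ and $3M\le3rT^{3/4}$, which is impossible for large $T$. ∎

### B.5 Proof of Theorems 2 and 3

*Uniform errors.* Take any sequence $F\in\mathcal S_n$ and fix $0<\epsilon<1/3$. Put $M=\max(\|D\|,\Delta_n)$ and $r=\epsilon M$. Then (14) and (15) hold for every sequence of times $t$, by (13) and (6).

If $t\ge1-2r$, then $D(t)\le2r$. Otherwise there is a point $b<1$ outside $E$ with $d(b)=1$ and $r\le b-t\le G_n+2r$. To see this, suppose first that $t+G_n+2r\le1$. Then $(t+r,t+G_n+2r)$ contains an observed interval, and hence a cell on which $d=1$. In the remaining case use $(1-r,1]$. It contains an observed interval by Lemma 2, because $P(L>1-r,R=1)\ge cr^2$ and $\varepsilon_n=o(r^2)$.

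Lemma 7 and its reflection now give, for large $n$,

$$\|D\|\le\tfrac12G_n+3\epsilon\max(\|D\|,\Delta_n).$$

Since $\epsilon$ is arbitrary, (1) and Lemma 3 prove Theorem 2(a).

Suppose in addition that $\omega(F)=o(\theta_n)$. Then $\omega(F)=o(\Lambda r^2)$, because $\Lambda M^2$ is increasing in $M$ for small $M$. We may therefore take any $b\in(t+r,t+2r)\setminus E$ in Lemma 7, and we obtain $\|D\|\le3\epsilon\max(\|D\|,\Delta_n)$. This proves the first half of Theorem 3 and the uniform statement in Theorem 2(c).

*The cells of Peto and Turnbull.* Fix a closed interval $U\subset(0,1)$. The densities of $L$ and $R$ are bounded below on $U$. By Lemma 2, eventually every subinterval of $U$ of length $n^{-1/2}$ contains a left endpoint followed by a right endpoint, and hence one of these cells.

Given an empty subinterval of $U$ of nearly maximal length, move its ends inward by at most $n^{-1/2}$ to points $a$ and $b$ of such cells. Every $A_i$ contains one of these cells. If $A_i$ meets $(a,b)$, it also contains $a$ or $b$. So Lemma 1 applies to the union of these cells with $(a,b)$ removed. By Lemma 3, letting $U$ increase to $(0,1)$, the limit (2) holds for the restricted class.

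*Pointwise errors.* Take $M=C_0\Delta_n$, with $C_0\ge1$ so large that almost surely, for large $n$, $G_n<M$ and $\|D\|\le M$ for all $F\in\mathcal S_n$. Put $r=\epsilon\delta_n$. Then $M/r=O(T^{2/3})$, so $r$ is in the range allowed by Lemma 7.

Let $U_n=(t_0-3M,t_0+3M)$. For a fixed function $g$, symmetrization and Doob's inequality give

$$\sup_{J\subset U_n}|(P_n-P)\{g1_J(R)\}|=O_p\left(\{P[g^2;R\in U_n]/n\}^{1/2}\right),$$

and likewise with $L$ in place of $R$. Hence $Z$, $Z_0$ and $Z_1$ are uniformly $O_p\{(\Lambda M/n)^{1/2}\}$. This is $o_p(\Lambda r^2)$, since

$$\frac{\Lambda M/n}{\Lambda^2\delta_n^4}=\frac M{\delta_n}\cdot\frac{\delta_n^{\beta-1}}\Lambda=O(T^{-4/3}).$$

The left side of (15) differs from its mean by $O_p\{(\log n)^{1/2}/n\}$ uniformly in $J\subset U_n$, whereas $rM^{\beta+1}\ge c(\log n)^{2/3}/n$.

None of these quantities depends on $F$. Every subsequence therefore has a further subsequence along which (14) and (15) hold almost surely on $U_n$. So the conclusions of Lemma 7 and its reflection hold with probability tending to one, simultaneously for all $F$, all $t$ within $M$ of $t_0$, and all admissible comparison points at which $d\le1$. In particular $|\hat F_n(t_0)-t_0|\le3r$, which completes Theorem 2(c).

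Let $V_+$ be the supremum of the $y$ for which $(t_0,t_0+y)$ is empty, and define $V_-$ in the same way on the left. An observed interval cannot be contained in both sides. So (3) gives

$$\Pr\{V_->x\sigma(t_0)\delta_n,\ V_+>y\sigma(t_0)\delta_n\}\to\exp(-x^{\beta+2}-y^{\beta+2}).\tag{18}$$

It remains to compare $H_n=\{F(t_0)-t_0:F\in\mathcal S_n\}$ with $[-V_-/2,V_+/2]$. Almost surely $t_0\notin E$, and mass can be moved within its cell. So $H_n$ is unchanged if $F(t_0-)$ replaces $F(t_0)$, and by reflection it suffices to treat the right side.

For large $n$, some observed interval lies in $(t_0,t_0+V_+)$. For any fixed $x$, the probability that its left endpoint is below $t_0+r$ is at most

$$\Pr(V_+>x\delta_n)+nP(t_0\le L<t_0+r,\ R\le t_0+x\delta_n)\le\Pr(V_+>x\delta_n)+C\epsilon x^{\beta+1}.$$

The limit superior of this probability therefore tends to zero with $\epsilon$. Outside this event, every $F\in\mathcal S_n$ has a point $b\in[t_0+r,t_0+V_+]\setminus E$ with $d(b)=1$. Lemma 7 gives $\sup H_n\le V_+/2+2r$.

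Conversely, let $r\le y<V_+$ with $t_0+y\notin E$. Lemma 1 gives an $F\in\mathcal S_n$ with no mass on $(t_0,t_0+y)$ and with $d\le1$ at both ends. Apply Lemma 7 at $t_0$ and its reflection at $t_0+y$. Since $F(t_0)=F\{(t_0+y)-\}$, we get

$$|F(t_0)-t_0-y/2|\le2r.$$

The MLE supplies a point of $H_n$ within $3r$ of zero, which covers $y<r$. Thus the Hausdorff distance between $H_n$ and $[-V_-/2,V_+/2]$ is at most $4\epsilon\delta_n$, outside an event whose limiting probability vanishes with $\epsilon$. Together with (18), this proves Theorem 2(b).

*Large tolerances.* Keep $M=C_0\Delta_n$, so that $\Lambda M^2=O(\theta_n)$. Fix a closed interval $U\subset(0,1)$. We claim that almost surely, for large $n$,

$$d(x)\le1+C_U\theta_n\qquad\text{for all }F\in\mathcal S_n\text{ and all }x\in U\setminus E.\tag{19}$$

Consider the window of points within $5M$ of $x$. For intervals $J$ in it, Lemma 6 and (13) give $Y(J)=O(\theta_n)$. On $J$ we have $F=m+O(M)$, with $m$ bounded away from $0$ and $1$. So (13) also gives $B_0(J),B_1(J)=O(\theta_n)$.

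By (12), $d-\Phi$ varies by $O(\theta_n)$ over the points of the window outside $E$. By (7), it equals $1+O(\theta_n)$ at one such point, and hence at all of them. In particular $\Phi=O(\theta_n)$ on the cells that meet the window and have $d=1$.

Suppose $d(x)\ne1$. Since $G_n<M$, the nearest cell with $d=1$ on each side of $x$ meets the window. Every observed interval containing $x$ contains one of these two cells. Hence $\Phi(x)=O(\theta_n)$, and (19) follows.

Now apply Lemma 1 to the complement of an empty subinterval of $U$. The resulting estimate has $d\le1$ on the cells that meet that complement, so $\omega(F)\le C_U\theta_n$ by (19). If $\zeta_n/\theta_n\to\infty$, all such estimates are eventually accepted. The worst accepted error is then at least $G_n(U)/2$. Apply Lemma 3 and let $U$ increase to $(0,1)$. With the upper bound of Theorem 2(a), this proves the second half of Theorem 3. ∎
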